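\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title[A nonlocality threshold of bounded width]{The nonlocality threshold of random quantum correlations has bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n$ be the quantum correlation matrix given by $2n$ independent Haar distributed unit vectors of $\R^m$, $m\geq 2$. Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva showed that $\gamma$ is typically nonlocal for small $m/n$ and local for $m/n>2$, and asked whether the transition is sharp. We prove that it takes place within a bounded number of dimensions. There is an integer $m_*(n)$ of order $n$, which we do not compute, such that the probability of nonlocality tends to $1$ if and only if $m-m_*(n)\to-\infty$, and to $0$ if and only if $m-m_*(n)\to+\infty$. For $m$ above a constant, the same holds for the noisy correlation $\nu\gamma$ at every fixed visibility $2/\pi<\nu\leq1$. For all but countably many $\nu\in(1/K_G,2/\pi)$, where $K_G$ is Grothendieck's constant, the transition occurs instead at $n$ of order $m^k$, for an odd integer $k=k(\nu)\geq3$.
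\end{abstract}

\maketitle

\section*{Introduction}

Two distant observers who share an entangled state can produce correlations that no local hidden variable model reproduces \cite{Bell}. Suppose that each of them chooses among $n$ measurements with outcomes $\pm1$, and arrange the expected products of their outcomes in an $n\times n$ matrix. By a theorem of Tsirelson \cite{Tsirelson}, the \emph{quantum} correlation matrices are exactly the matrices $(\langle u_i,v_j\rangle)_{i,j=1}^n$ with $u_i,v_j$ unit vectors of a real Hilbert space. The \emph{local} ones are the convex combinations of the matrices $xy^T$ with $x,y\in\{\pm1\}^n$.

A real matrix $A$ defines a Bell inequality, whose classical value is
$$\omega(A)=\max\{\langle x,Ay\rangle: x,y\in\{\pm1\}^n\}.$$
The largest violation achieved by a matrix $M$ is its projective norm
$$\|M\|_\pi=\max\{\langle A,M\rangle:\omega(A)\leq1\},\qquad \langle A,M\rangle=\sum_{i,j}A_{i,j}M_{i,j}.$$
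Thus $M$ is local if and only if $\|M\|_\pi\leq1$. The supremum of this norm over quantum correlations of all sizes is Grothendieck's constant $K_G$.

How common is nonlocality? Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} proposed to sample $u_1,\dots,u_n,v_1,\dots,v_n$ independently and uniformly from the unit sphere of $\R^m$. For $m\geq 2$, they proved that the resulting matrix $\gamma$ is nonlocal with high probability if $m/n\leq0.004$, and local with high probability if $m/n>2$. The first constant was raised to approximately $0.1269$ in \cite{GLPV}. These results leave a range of order $n$ values of $m$ in which the transition could take place, and \cite{GJPV} asks whether there is a sharp threshold.

Our main result gives the exact order of the width of the transition: it is a constant. The theorem also allows for noise, in which case one observes $\nu\gamma$ for some \emph{visibility} $\nu\leq1$ (see \cite{AGT}). The setting of \cite{GJPV} is $\nu=1$.

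\begin{theorem}\label{main}
Let $2/\pi<\nu\leq1$. There are positive constants $c,C,m_0,n_0$ depending only on $\nu$, with $m_0=2$ if $\nu=1$, and for each $n\geq n_0$ an integer $m_*=m_*(n,\nu)\in[cn,Cn]$, with the following property. Let $m\geq m_0$ and $t=|m-m_*|$, and let $\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n$ for independent Haar distributed unit vectors of $\R^m$.
\begin{itemize}
\item[a)] If $m\leq m_*$, then $\nu\gamma$ is nonlocal with probability at least $1-Ce^{-c\min\{t^2,n\}}$.
\item[b)] If $m\geq m_*$, then $\nu\gamma$ is local with probability at least $1-Ce^{-c\min\{t^2,n\}}$.
\item[c)] If $t\leq cn$, then each of the two outcomes has probability at least $ce^{-Ct^2}$.
\end{itemize}
\end{theorem}

For instance, the probability of nonlocality falls from $0.99$ to $0.01$ when $m$ increases by a constant, however large $n$ is. Part c) shows that the order of this window is optimal, and that the exponent $t^2$ has the right order for $t\leq\sqrt n$. Along any sequence $m=m(n)\geq m_0$, the probability of nonlocality tends to $1$ if and only if $m-m_*\to-\infty$, and to $0$ if and only if $m-m_*\to+\infty$.

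The theorem concerns the width of the transition in $m$ for a given $n$, and it does not identify its position. For $\nu=1$, the results of \cite{GJPV,GLPV} place $m_*/n$ asymptotically between $0.126$ and $2$. We neither improve these two numbers nor prove that $m_*/n$ converges.

It is also suggested in \cite{GJPV} that $K_G$ should play a role in this model. Our second result exhibits such a role, and shows that $2/\pi$ cannot be lowered in Theorem \ref{main}. Let $\Pi_l$ be the orthogonal projection onto the Hermite polynomials of degree $l$ in the $L^2$ space of the standard gaussian measure on $\R^d$, and put $b_l(f,g)=\langle\Pi_lf,\Pi_lg\rangle$. For odd $k$ define
\begin{equation}\label{beta}
\beta_k=\inf_{\lambda_3,\lambda_5,\dots,\lambda_k\in\R}\ \sup_{d,f,g}\ \big(b_1(f,g)+\lambda_3b_3(f,g)+\dots+\lambda_kb_k(f,g)\big),
\end{equation}
where $d\geq1$ and $f,g:\R^d\to[-1,1]$ are measurable.

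\begin{theorem}\label{stairs}
We have $2/\pi=\beta_1>\beta_3\geq\beta_5\geq\cdots$ and $\beta_k\to1/K_G$. Fix an odd $k$, sample $\gamma$ as above, and let $m\to\infty$.
\begin{itemize}
\item[a)] If $n/m^k\to\infty$ and $n/m^{k+2}\to0$, then $\|\gamma\|_\pi\to1/\beta_k$ in probability.
\item[b)] If $k\geq3$ and $\beta_k<\nu<\beta_{k-2}$, there are $c,C>0$ depending only on $\nu$ such that, with probability tending to one, $\nu\gamma$ is local if $n\leq cm^k$ and nonlocal if $n\geq Cm^k$.
\end{itemize}
\end{theorem}

So the violation tends to $\pi/2$ in the whole range $m\ll n\ll m^3$, and polynomially many random measurements come within any fixed distance of $K_G$.

The proof of Theorem \ref{main} has two main ingredients. The first is a deterministic lemma: if no small set of entries in a row or column of $M$ is heavy, then every \emph{optimal} Bell inequality for $M$ has small Hilbert--Schmidt norm. It implies that $\|\gamma\|_\pi$ fluctuates on the scale $1/n$, where a direct use of concentration of measure gives $1/\sqrt n$. The second is a coupling of consecutive dimensions, which shows that each extra dimension lowers $\E\|\gamma\|_\pi$ by an amount of order $1/n$. Neither step requires the value of $\E\|\gamma\|_\pi$.

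We take the tensor norm approach and the use of Khintchine's inequality from \cite{GJPV}. A window of constant width is known for a different model, the symmetric perceptron, by work of Sah and Sawhney \cite{SS} following Altschuler \cite{Altschuler}. The Hermite multipliers in \eqref{beta} and the rounding schemes dual to them are standard in the study of $K_G$; see \cite{JM,SLX} for recent lower bounds obtained with them. The limit $\beta_k\to1/K_G$ is a variant of results of Raghavendra and Steurer \cite{RS} and of Naor and Regev \cite{NR}. What Theorem \ref{stairs} adds is that a random sample sees exactly the degrees $l$ with $m^l\ll n$.

Section \ref{prelim} collects known tools. Section \ref{fluct} bounds the fluctuations of $\|\gamma\|_\pi$. Parts a) and b) of Theorem \ref{main} are proved in Section \ref{drift}, and part c) in Section \ref{optimal}. Section \ref{poly} contains the proof of Theorem \ref{stairs}.

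\section{Preliminary results}\label{prelim}

We write $|x|$ for the Euclidean norm. For a matrix $M$, we denote by $\|M\|$ its operator norm, by $\|M\|_2$ its Hilbert--Schmidt norm, and by $r(M)$ the largest Euclidean norm of a row. We let $\eta_k(M)$ be the largest Euclidean norm of a family of $k$ entries lying in one row or in one column.

Throughout, $m\geq2$, and $G,H$ are independent $n\times m$ standard gaussian matrices with rows $g_i,h_j$. We take $u_i=g_i/|g_i|$ and $v_j=h_j/|h_j|$, and call $U,V$ the matrices with these rows. Then $\gamma=UV^T$. Leaving $n$ implicit, we put
$$F(m)=\E\|\gamma\|_\pi.$$

\begin{theorem}[Grothendieck's inequality, see \cite{Pisier}]\label{groth}
For vectors $x_i,y_j$ in a real Hilbert space,
$$\big\|(\langle x_i,y_j\rangle)_{i,j=1}^n\big\|_\pi\leq K_G\max_i|x_i|\max_j|y_j|,\qquad\text{and}\qquad K_G<2.$$
\end{theorem}

In the next statement, $A_{S\times T}$ is the matrix $A$ with the entries outside $S\times T$ set to zero.

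\begin{prop}\label{norms}
Let $A,M$ be real square matrices.
\begin{itemize}
\item[(i)] The Euclidean norms of the rows of $A$ add up to at most $\sqrt2\,\omega(A)$, and so do those of the columns. Dually, $\|M\|_\pi\leq\sqrt2\,r(M)$.
\item[(ii)] For all sets of indices $S,T$, we have $\omega(A_{S\times T})+\omega(A_{S^c\times T^c})\leq\omega(A)$.
\end{itemize}
\end{prop}
\begin{proof}
Part (i) is a form of Khintchine's inequality \cite[Lemma 3.3]{GJPV}. For (ii), take optimal signs for each of the two blocks. Reversing all the signs in $S^c$ and in $T^c$ preserves the values of both blocks and reverses the contribution of the other entries. So one of the two choices makes that contribution nonnegative.
\end{proof}

The logarithmic Sobolev inequality on the sphere tensorizes, with the following consequence.

\begin{theorem}[see {\cite[Chapter 5]{Ledoux}}]\label{levy}
There is a universal $c>0$ such that, if $f:(S^{m-1})^N\to\R$ is $L$-Lipschitz for the Euclidean distance of $\R^{mN}$, then under the product Haar measure
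$$\Pr(|f-\E f|\geq s)\leq2e^{-cms^2/L^2},\qquad s\geq 0.$$
\end{theorem}

Let $\xi$ be a coordinate of a Haar distributed unit vector of $\R^m$. By Jensen's inequality, the even moments of $\sqrt m\,\xi$ are at most those of a standard gaussian variable. Hence
\begin{equation}\label{moments}
\E\xi^2=\frac1m,\qquad\E\xi^4\leq\frac3{m^2},\qquad\E|\xi|^p\leq C_pm^{-p/2},\qquad\E e^{m\xi^2/4}\leq\sqrt2.
\end{equation}

\begin{prop}\label{entries}
For $1\leq k\leq n$, $s>0$ and $0<\epsilon<1$,
$$\Pr\big(\eta_k(\gamma)>s\big)\leq2n\binom nk2^{k/2}e^{-ms^2/4},\qquad
\Pr\Big(\|\gamma\|_2^2<(1-\epsilon)\frac{n^2}m\Big)\leq ne^{-\epsilon^2n/6}.$$
\end{prop}
\begin{proof}
Each row and each column of $\gamma$ consists of $n$ independent copies of $\xi$. The first bound follows from \eqref{moments}, Markov's inequality and a union bound. For the second, apply Markov's inequality to each row, using $\E e^{-\lambda m\xi^2}\leq e^{-\lambda+3\lambda^2/2}$ with $\lambda=\epsilon/3$.
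\end{proof}

\begin{prop}\label{empirical}
If $X,X_1,\dots,X_n$ are i.i.d.\ square integrable vectors in $\R^D$, then
$$\E\sup_{|z|\leq1}\Big(\frac1n\sum_{i=1}^n|\langle X_i,z\rangle|-\E|\langle X,z\rangle|\Big)\leq2\sqrt{\frac{\E|X|^2}n}.$$
\end{prop}
\begin{proof}
By symmetrization and the contraction principle \cite[Section 11.3]{BLM}, the left side is at most $\frac2n\E|\sum_i\epsilon_iX_i|$, with independent random signs $\epsilon_i$. Now use the Cauchy--Schwarz inequality.
\end{proof}

We speak of the \emph{proportional regime} when $a\in(0,1)$ is fixed, $an\leq m\leq8n$, and $n$ is large enough in terms of $a$. In this regime, constants are positive and depend only on $a$, and $o(1)$ terms are uniform in $m$. The values of $c$ and $C$ may change from line to line.

\begin{prop}\label{gaussian}
In the proportional regime there are constants $K\geq1$ and $c$ such that:
\begin{itemize}
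\item[(i)] $\Pr(\|U\|>K)\leq e^{-cn}$ and $\E\,r(U-G/\sqrt m)=o(1)$.
\item[(ii)] Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $G$ and $q=\lfloor\min\{n,m\}/4\rfloor$. With probability $1-o(1)$,
\begin{equation}\label{spread}
\sigma_1\leq K\sigma_{3q}\qquad\text{and}\qquad\sigma_q\geq(1+c)\sigma_{2q}.
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
We have $\|U\|\leq\|G\|/\min_i|g_i|$ and $|u_i-g_i/\sqrt m|=|1-|g_i|/\sqrt m|$. So (i) follows from the standard bounds (see \cite{DS,BLM})
$$\Pr(\|G\|>\sqrt n+\sqrt m+s)\leq e^{-s^2/2},\qquad\Pr\big(\big||g_i|-\sqrt m\big|>s\big)\leq2e^{-cs^2}.$$
For (ii), suppose first that $m/n\to\alpha\in[a,8]$. By the Marcenko--Pastur law \cite{MP}, the empirical distribution of the nonzero singular values of $G/\sqrt n$ converges in probability to a law with a density, which is supported on an interval and positive in its interior. The three quartiles of this law are positive, distinct and continuous in $\alpha$. Together with the bound on $\|G\|$ and the compactness of $[a,8]$, this gives \eqref{spread} uniformly.
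\end{proof}

\section{An upper bound for the fluctuations of the violation}\label{fluct}

The aim of this section is the following estimate.

\begin{theorem}\label{conc}
In the proportional regime, for every $t\geq0$,
$$\Pr\Big(\big|\|\gamma\|_\pi-F(m)\big|\geq\frac tn\Big)\leq Ce^{-c\min\{t^2,n\}}.$$
\end{theorem}

Call $A$ \emph{optimal} for $M$ if $\omega(A)=1$ and $\langle A,M\rangle=\|M\|_\pi$. The sensitivity of $\|M\|_\pi$ to a perturbation of $M$ is governed by $\|A\|_2$. In general this can be of order one, as it is for the CHSH inequality. The next lemma will give $\|A\|_2\leq C/\sqrt n$ in our situation. The idea is that, by optimality, the classical value of a block of $A$ cannot exceed what its rows and columns contribute to $\langle A,M\rangle$. Hardy's inequality lets us add up this information over blocks of all sizes with no logarithmic loss.

\begin{lemma}\label{deloc}
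Let $M\neq0$ be an $n\times n$ matrix, and let $1\leq k\leq n$ satisfy $\eta_k(M)\leq\|M\|_\pi/12$. Then every $A$ which is optimal for $M$ satisfies
$$\|A\|_2\leq\frac{23\,\eta_n(M)}{\sqrt k\,\|M\|_\pi}.$$
\end{lemma}
\begin{proof}
We may assume that $\|M\|_\pi=1$. We reorder the rows and columns of $A$, and accordingly those of $M$, as follows. Put in the last position a row of $A$ of least Euclidean norm and a column of least Euclidean norm. Then repeat the procedure on the leading $(n-1)\times(n-1)$ block, and so on.

Let $A^{(l)}$ be the leading $l\times l$ block and $\omega_l=\omega(A^{(l)})\leq1$. The last row and column of $A^{(l)}$ are its shortest ones, so each has norm at most $\sqrt2\,\omega_l/l$ by Proposition \ref{norms}(i). Therefore
\begin{equation}\label{hooks}
\sum_{\max\{i,j\}=l}A_{i,j}^2\leq\frac{4\omega_l^2}{l^2}.
\end{equation}
Write $A=A'+A''$, where $A'$ is $A^{(k)}$ padded with zeros. Summing \eqref{hooks} over $l>k$ gives $\|A''\|_2\leq2/\sqrt k$.

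Next consider the sets $\Gamma_l=\{(i,j):\min\{i,j\}=l\}$, which partition the entries, and put
$$p_l=\sum_{(i,j)\in\Gamma_l}A_{i,j}M_{i,j},\qquad p=(p_1,\dots,p_n).$$
Then $\sum_lp_l=1$. Proposition \ref{norms}(ii) with $S=T=\{1,\dots,l\}$ yields
$$\omega_l\leq1-\omega(A_{S^c\times S^c})\leq1-\langle A_{S^c\times S^c},M\rangle=p_1+\dots+p_l.$$
Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_ll^{-2}(|p_1|+\dots+|p_l|)^2\leq4|p|^2$. Summing \eqref{hooks} over all $l$, we get
$$\|A\|_2\leq4|p|.$$

Each $\Gamma_l$ lies in the union of one row and one column, and each of these meets the leading $k\times k$ block in at most $k$ entries. By the Cauchy--Schwarz inequality,
$$|p_l|\leq\sqrt2\,\eta_k(M)\Big(\sum_{\Gamma_l}(A'_{i,j})^2\Big)^{1/2}+\sqrt2\,\eta_n(M)\Big(\sum_{\Gamma_l}(A''_{i,j})^2\Big)^{1/2}.$$
Taking the Euclidean norm in $l$, we conclude that
$$\|A\|_2\leq4\sqrt2\,\eta_k(M)\|A'\|_2+4\sqrt2\,\eta_n(M)\|A''\|_2\leq\frac12\|A\|_2+\frac{8\sqrt2\,\eta_n(M)}{\sqrt k}.$$
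Since $16\sqrt2<23$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conc}]
Take $K$ from Proposition \ref{gaussian} and put $\kappa=1/(16K^2)$. Let $\mathcal G$ be the set of pairs $(U,V)$ such that
$$\|U\|,\|V\|\leq K,\qquad\|\gamma\|_2^2\geq\frac n{16},\qquad\eta_{\lceil\delta n\rceil}(\gamma)\leq\frac\kappa{12}.$$
If the constant $\delta$ is small enough, Propositions \ref{entries} and \ref{gaussian} give $\Pr(\mathcal G^c)\leq e^{-cn}$. On $\mathcal G$ we have $\eta_n(\gamma)\leq K$ and $\omega(\gamma)\leq n\|\gamma\|\leq nK^2$. In particular,
\begin{equation}\label{kappa}
\|\gamma\|_\pi\geq\frac{\langle\gamma,\gamma\rangle}{\omega(\gamma)}\geq\kappa\qquad\text{on }\mathcal G.
\end{equation}
So Lemma \ref{deloc} applies on $\mathcal G$, and an optimal $A$ for $\gamma$ has $\|A\|_2\leq C/\sqrt n$. If $(U',V')$ is another point of $\mathcal G$ and $\gamma'=U'V'^T$, then
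$$\|\gamma\|_\pi-\|\gamma'\|_\pi\leq\langle A,\gamma-\gamma'\rangle\leq\frac{CK}{\sqrt n}\big(\|U-U'\|_2+\|V-V'\|_2\big).$$
By symmetry, $\|\gamma\|_\pi$ is $C/\sqrt n$-Lipschitz on $\mathcal G$. Extend it to a function $f:(S^{m-1})^{2n}\to[0,2]$ with the same Lipschitz constant. Then $|\E f-F(m)|\leq2\Pr(\mathcal G^c)\leq1/n$. For $t\geq2$, Theorem \ref{levy} bounds the probability in the statement by
$$\Pr(\mathcal G^c)+\Pr\Big(|f-\E f|\geq\frac t{2n}\Big)\leq e^{-cn}+2e^{-ct^2}.$$
For $t<2$ it is enough to take $C$ large.
\end{proof}

\section{The effect of one dimension: Parts a) and b) of Theorem \ref{main}}\label{drift}

To turn Theorem \ref{conc} into a statement about $m$, we need $F$ to decrease at the right rate at every single step.

\begin{theorem}\label{step}
In the proportional regime,
$$\frac cn\leq F(m-1)-F(m)\leq\frac Cn.$$
\end{theorem}

The lower bound is the main point. If we project all the vectors onto a random hyperplane and normalize them, the average of the new correlation is $\gamma$ up to a negligible error. By convexity this gives approximate monotonicity, but no gain. We will instead project the two families of vectors onto slightly different hyperplanes. The average is then a perturbation of $\gamma$ in a direction that we can choose, and the next lemma supplies a direction in which the norm grows.

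\begin{lemma}\label{direction}
In the proportional regime there is a symmetric $m\times m$ random matrix $Y$, depending only on $G$, such that $\operatorname{tr}Y=0$, $\|Y\|\leq1$ and, for $0\leq s\leq1$,
$$\E\|U(I-sY)V^T\|_\pi\geq F(m)+cs,\qquad\E\|U(I+sY)V^T\|_\pi\leq F(m)-cs.$$
Moreover, $\tau=\max_j|\langle Yv_j,v_j\rangle|$ satisfies $\E\tau=o(1)$.
\end{lemma}
\begin{proof}
We use the notation of Proposition \ref{gaussian}. The nonzero singular values $\sigma_k$ are almost surely distinct. Let $f_k$ be the corresponding right singular vectors, and put $\rho_k=\sigma_k/\sigma_{k+2q}$ for $k\leq q$. If \eqref{spread} fails, let $Z=I$. If it holds, then $1+c\leq\rho_k\leq K$, and we define $Z$ by
$$Zf_k=\rho_k^{-1}f_k,\qquad Zf_{k+2q}=\rho_kf_{k+2q}\qquad(k\leq q),$$
with $Z$ equal to the identity on the orthogonal complement of these vectors. In both cases $Z$ is symmetric and $0\leq Z\leq KI$.

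When \eqref{spread} holds, passing from $G$ to $GZ$ exchanges $\sigma_k$ with $\sigma_{k+2q}$ and keeps the singular vectors. Conditionally on its singular values, $G$ is distributed as $O_1\Sigma O_2^T$, with $\Sigma$ diagonal and $O_1,O_2$ independent Haar orthogonal matrices. These absorb any permutation of the diagonal of $\Sigma$. Since \eqref{spread} involves only the singular values, $GZ$ has the same law as $G$. Using Theorem \ref{groth} and Proposition \ref{gaussian}(i) twice, we obtain
$$\E\|UZV^T\|_\pi=\frac{\E\|GZV^T\|_\pi}{\sqrt m}+o(1)=\frac{\E\|GV^T\|_\pi}{\sqrt m}+o(1)=F(m)+o(1).$$

Now let $z=\operatorname{tr}Z/m$. We always have $1\leq z\leq K$, and under \eqref{spread}
$$z=1+\frac1m\sum_{k\leq q}(\rho_k+\rho_k^{-1}-2)\geq1+c.$$
By \eqref{kappa}, it follows that $\E(z\|\gamma\|_\pi)\geq F(m)+c$. Hence
\begin{equation}\label{gain}
\E\big(z\|\gamma\|_\pi-\|UZV^T\|_\pi\big)\geq c.
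\end{equation}
Put $Y=(Z-zI)/K$, so that
$$U(I\mp sY)V^T=\Big(1\pm\frac{sz}K\Big)\gamma\mp\frac sK\,UZV^T.$$
Both inequalities follow from \eqref{gain} and the triangle inequality.

Finally, $Y$ is independent of $V$, and $v\mapsto\langle Yv,v\rangle$ is $2$-Lipschitz with mean zero on the sphere. Theorem \ref{levy} and a union bound give $\E\tau\leq C\sqrt{\log n/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{step}]
We begin with the upper bound. Write $u_i=(\sqrt{1-\xi_i^2}\,u_i',\xi_i)$, where $u_i'$ is Haar distributed on $S^{m-2}$ and independent of the symmetric variable $\xi_i$. Do the same for $v_j$. The conditional expectation of $\gamma$ given all $u_i',v_j'$ is $(\E\sqrt{1-\xi^2})^2(\langle u_i',v_j'\rangle)_{i,j}$. Jensen's inequality gives $F(m)\geq(1-1/m)^2F(m-1)$, and so $F(m-1)-F(m)\leq4/m$.

For the lower bound we use a different coupling. Take $Y$ from Lemma \ref{direction} and $0<\epsilon<1$. The constants below do not depend on $\epsilon$. Let $\theta$ be Haar distributed on $S^{m-1}$ and independent of $G,H$, and define
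$$w=\epsilon\big(Y\theta-\langle Y\theta,\theta\rangle\theta\big),\qquad\rho=\sqrt{1-|w|^2},\qquad\zeta=\rho\theta+w,$$
$$P=I-\theta\theta^T,\qquad Q=I-\theta\theta^T-\theta w^T-\frac{ww^T}{1+\rho}.$$
Here $w\perp\theta$, $|w|\leq\epsilon$ and $|\zeta|=1$. The matrix $Q$ vanishes on $\theta$ and is the identity on $\{\theta,w\}^\perp$. It sends $w$ to $\rho w-|w|^2\theta$, which has norm $|w|$ and is orthogonal to $\zeta$. Thus $Q=QP$ maps $\theta^\perp$ isometrically onto $\zeta^\perp$. Set
$$u_i'=\frac{Pu_i}{|Pu_i|},\qquad v_j'=\frac{Q^Tv_j}{|Q^Tv_j|},\qquad\gamma'=(\langle u_i',v_j'\rangle)_{i,j=1}^n.$$
Given $\theta$, the $u_i'$ are independent and uniform on the sphere of $\theta^\perp$. Given $\theta$ and $G$, so are the $v_j'$. Therefore $\gamma'$ is a sample of our model in dimension $m-1$. If $\E_\theta$ denotes integration in $\theta$ alone, Jensen's inequality gives
\begin{equation}\label{jensen}
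F(m-1)\geq\E\|\E_\theta\gamma'\|_\pi.
\end{equation}

We now fix $G,H$ and compute $\E_\theta\gamma'$. All the errors are controlled by Theorem \ref{groth} in the space $L^2(d\theta)$: for scalar or vector valued functions $\varphi_i,\psi_j$ of $\theta$,
\begin{equation}\label{L2}
\big\|(\E_\theta\langle\varphi_i,\psi_j\rangle)_{i,j}\big\|_\pi\leq2\max_i\|\varphi_i\|_{L^2}\max_j\|\psi_j\|_{L^2}.
\end{equation}
For a unit vector $e$ we have $|\langle e,w\rangle|\leq\epsilon(|\langle Ye,\theta\rangle|+|\langle e,\theta\rangle|)$. So \eqref{moments} gives
\begin{equation}\label{small}
\|\langle e,\theta\rangle\|_{L^p}+\|\langle e,\zeta\rangle\|_{L^p}\leq\frac{C_p}{\sqrt m},\qquad\|\langle e,w\rangle\|_{L^p}\leq\frac{C_p\,\epsilon}{\sqrt m}.
\end{equation}

Let $x_i=\langle u_i,\theta\rangle$ and $y_j=\langle v_j,\zeta\rangle$, so that $|Pu_i|^2=1-x_i^2$ and $|Q^Tv_j|^2=1-y_j^2$. For $|x|\leq1$ we have
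$$1-x^4\leq(1+x^2/2)\sqrt{1-x^2}\leq1.$$
Hence the vectors $(1+x_i^2/2)Pu_i$ and $(1+y_j^2/2)Q^Tv_j$ lie in the unit ball, within distance $x_i^4$ of $u_i'$ and $y_j^4$ of $v_j'$ respectively. By \eqref{L2} and \eqref{small}, using them in place of $u_i',v_j'$ changes $\E_\theta\gamma'$ by $O(m^{-2})$ in projective norm. Their inner product equals
$$\Big(1+\frac{x_i^2}2\Big)\Big(1+\frac{y_j^2}2\Big)\Big(\gamma_{i,j}-\langle u_i,\theta+w\rangle\langle v_j,\theta\rangle-\frac{\langle u_i,w\rangle\langle v_j,w\rangle}{1+\rho}\Big).$$
After expanding, every term has the form required in \eqref{L2}. By H\"older's inequality, the terms with at least four factors of the types in \eqref{small} contribute $O(m^{-2})$. The term $\langle u_i,w\rangle\langle v_j,w\rangle/(1+\rho)$ contributes $O(\epsilon^2/m)$. What remains is
\begin{equation}\label{remains}
\gamma_{i,j}\Big(1+\frac{\E_\theta x_i^2+\E_\theta y_j^2}2\Big)-\E_\theta\langle u_i,\theta+w\rangle\langle v_j,\theta\rangle.
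\end{equation}

We have $\E_\theta\theta\theta^T=I/m$ and, since $\operatorname{tr}Y=0$,
$$\E_\theta\langle Y\theta,\theta\rangle\theta\theta^T=\frac{2Y}{m(m+2)},\qquad\text{so that}\qquad\E_\theta w\theta^T=\frac{\epsilon Y}{m+2}.$$
Thus the last expectation in \eqref{remains} is $\gamma_{i,j}/m+\epsilon\langle Yu_i,v_j\rangle/(m+2)$. Also $\E_\theta x_i^2=1/m$ and, as $1-\rho\leq\epsilon^2$,
$$\E_\theta y_j^2=\frac1m+\frac{2\epsilon}{m+2}\langle Yv_j,v_j\rangle+O\Big(\frac{\epsilon^2}m\Big).$$
The terms $\gamma_{i,j}/m$ cancel in \eqref{remains}. Since a matrix of the form $(\gamma_{i,j}d_j)_{i,j}$ has projective norm at most $2\max_j|d_j|$, we arrive at
$$\Big\|\E_\theta\gamma'-U\Big(I-\frac{\epsilon Y}{m+2}\Big)V^T\Big\|_\pi\leq\frac Cm\Big(\epsilon^2+\tau+\frac1m\Big).$$
By \eqref{jensen} and Lemma \ref{direction},
$$F(m-1)\geq F(m)+\frac{c\,\epsilon}{m+2}-\frac{C\epsilon^2+o(1)}m.$$
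Choosing $\epsilon$ to be a small constant finishes the proof.
\end{proof}

It remains to treat the dimensions outside the proportional regime. For small $m$ we use $\gamma$ itself as a Bell inequality. This is a sampled version of Grothendieck's example for $K_G\geq\pi/2$ (see \cite{Pisier}). For large $m$ we argue as in \cite{GJPV}.

\begin{lemma}\label{outside}
Let $2/\pi<\nu\leq1$. There are $a\in(0,1/2)$, $\delta,c>0$ and $m_0$, depending only on $\nu$ and with $m_0=2$ if $\nu=1$, such that for large $n$
\begin{align*}
\Pr\big(\nu\|\gamma\|_\pi\leq1+\delta\big)&\leq e^{-cn}&&\text{if }m_0\leq m\leq2an,\\
\Pr\big(\|\gamma\|_\pi>1/\sqrt2\big)&\leq e^{-cn}&&\text{if }m\geq7n.
\end{align*}
\end{lemma}
\begin{proof}
The numbers $\mu_m=\sqrt m\,\E|\xi|$ tend to $\sqrt{2/\pi}$. They are smaller than $1$ for $m\geq2$, because $|\xi|$ is not constant. So we can choose $m_0$ as stated with $\mu=\sup_{m\geq m_0}\mu_m<\sqrt\nu$. Consider
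$$N(U)=\max_{x\in\{\pm1\}^n}|U^Tx|=\sup_{|z|\leq1}\sum_i|\langle u_i,z\rangle|.$$
This function is $\sqrt n$-Lipschitz, and $\E N(U)\leq\mu n/\sqrt m+2\sqrt n$ by Proposition \ref{empirical}. Moreover, $\omega(\gamma)\leq N(U)N(V)$. Let $m_0\leq m\leq2an$ and $0<\epsilon<1$. By Theorem \ref{levy} and Proposition \ref{entries}, with probability at least $1-(n+4)e^{-c\epsilon^2n}$,
$$\|\gamma\|_\pi\geq\frac{\|\gamma\|_2^2}{N(U)N(V)}\geq\frac{1-\epsilon}{(\mu+2\sqrt{2a}+\epsilon)^2}.$$
For small $a$ and $\epsilon$ the right side exceeds $1/\nu$, which proves the first bound. For the second, Propositions \ref{norms}(i) and \ref{entries} give
$$\Pr\big(\|\gamma\|_\pi>1/\sqrt2\big)\leq\Pr\big(\eta_n(\gamma)>1/2\big)\leq2n\,2^{n/2}e^{-7n/16},$$
and $7/16>(\log2)/2$.
\end{proof}

\begin{proof}[Proof of parts a) and b) of Theorem \ref{main}]
Take $a$ and $m_0$ from Lemma \ref{outside}. That lemma already gives both statements when $m\notin[an,8n]$. It also shows, for large $n$, that
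$$F(\lfloor2an\rfloor)>1/\nu>F(7n).$$
By Theorem \ref{step}, $F$ is strictly decreasing on the integers of $[an,8n]$. Hence there is a unique integer $m_*$ with
\begin{equation}\label{mstar}
\lfloor2an\rfloor\leq m_*<7n,\qquad F(m_*)\geq1/\nu>F(m_*+1).
\end{equation}
Let $m\in[an,8n]$ and $t=|m-m_*|\geq2$. Theorem \ref{step} gives $F(m)\geq1/\nu+ct/n$ if $m<m_*$, and $F(m)\leq1/\nu-ct/n$ if $m>m_*$. Since $\nu\gamma$ is local exactly when $\|\gamma\|_\pi\leq1/\nu$, both statements follow from Theorem \ref{conc}. For $t\leq1$ they are trivial once $C$ is large.
\end{proof}

\section{A lower bound for the fluctuations: Part c) of Theorem \ref{main}}\label{optimal}

Lemma \ref{direction} also tells us how to move $\|\gamma\|_\pi$ in either direction with a small change in the law of the vectors. Bounding fluctuations from below by such a change of measure is a standard method; see for instance \cite{Chatterjee}.

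\begin{theorem}\label{anti}
In the proportional regime, for $0\leq t\leq cn$, each of the events $\|\gamma\|_\pi>F(m)+t/n$ and $\|\gamma\|_\pi<F(m)-t/n$ has probability at least $ce^{-Ct^2}$.
\end{theorem}
\begin{proof}
Fix a sign $\varsigma=\pm1$. For $0<s\leq1/6$ and $Y$ as in Lemma \ref{direction}, put
$$T=I-\varsigma sY,\qquad\tilde v_j=\frac{Tv_j}{|Tv_j|},\qquad\tilde\gamma=(\langle u_i,\tilde v_j\rangle)_{i,j},\qquad W=\varsigma\big(\|\tilde\gamma\|_\pi-\|\gamma\|_\pi\big).$$
We have $|\tilde v_j-Tv_j|\leq\big||Tv_j|^2-1\big|\leq2s\tau+s^2$. By Theorem \ref{groth} and Lemma \ref{direction}, there are constants $c_1$ and $s_0\leq1/6$ such that $\E W\geq c_1s$ for all $s\leq s_0$. On the other hand $|\tilde v_j-v_j|\leq2s$, so $W\leq4s$. These two facts imply
$$\Pr(W\geq c_1s/2)\geq c_1/8.$$

By Theorem \ref{conc} there is a constant $t_0$ such that $|\|\gamma\|_\pi-F(m)|<t_0/n$ outside an event of probability at most $c_1/16$. Take $s=2(t+t_0)/(c_1n)$, which is at most $s_0$ when $t\leq cn$. Then
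$$\Pr\Big(\varsigma\big(\|\tilde\gamma\|_\pi-F(m)\big)>\frac tn\Big)\geq\frac{c_1}{16}.$$

The matrix $\tilde\gamma$ is obtained from $(G,HT)$ in the same way as $\gamma$ from $(G,H)$. Given $G$, the rows of $HT$ are independent centered gaussian vectors with covariance $T^2$, and $\|T^2-I\|\leq3s\leq1/2$. Let $L$ be the density of the law of $(G,HT)$ with respect to that of $(G,H)$. A gaussian integration gives
$$\E(L^2\mid G)=\det\big(I-(T^2-I)^2\big)^{-n/2}\leq e^{Cnms^2}\leq e^{C(t+t_0)^2}.$$
By the Cauchy--Schwarz inequality,
$$\Big(\frac{c_1}{16}\Big)^2\leq e^{C(t+t_0)^2}\Pr\Big(\varsigma\big(\|\gamma\|_\pi-F(m)\big)>\frac tn\Big),$$
which is the claim.
\end{proof}

\begin{proof}[Proof of part c) of Theorem \ref{main}]
If $t=|m-m_*|\leq cn$ with $c$ small, then $m\in[an,8n]$ by \eqref{mstar}. The upper bound in Theorem \ref{step} gives $|F(m)-1/\nu|\leq C(t+1)/n$. Now apply Theorem \ref{anti} with $C(t+1)$ in place of $t$.
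\end{proof}

\section{Polynomially many measurements: Theorem \ref{stairs}}\label{poly}

In this section $k$ is odd and $m$ need not be proportional to $n$. We estimate $F(m)$ from both sides. For the lower bound we sample a Hermite multiplier at the points $g_i,h_j$ and use the result as a Bell inequality.

\begin{prop}\label{lower}
For every $\beta>\beta_k$ there is $C=C(k,\beta)$ such that, for $n\geq m^k$,
$$\beta F(m)\geq1-\frac C{\sqrt m}-C\sqrt{\frac{m^k}n}.$$
\end{prop}
\begin{proof}
Choose $\lambda_3,\dots,\lambda_k$ for which the supremum in \eqref{beta} is at most $\beta$, and set $\lambda_1=1$. Let $\Psi:\R^m\to\R^D$ list the orthonormal Hermite polynomials of odd degree at most $k$, so that $D\leq(2m)^k$. Let $T$ be the diagonal matrix that multiplies the coordinates of degree $l$ by $\lambda_l$. Its norm does not depend on $m$. Define
$$A_{i,j}=n^{-2}\langle T\Psi(g_i),\Psi(h_j)\rangle.$$

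Let $X$ be a standard gaussian vector in $\R^m$. The set $\mathcal Z=\{\E f(X)\Psi(X):|f|\leq1\}$ is convex and compact, with support function $z\mapsto\E|\langle\Psi(X),z\rangle|$. It lies in the unit ball by Bessel's inequality. By the choice of the $\lambda_l$, we have $\langle Tz,z'\rangle\leq\beta$ for $z,z'\in\mathcal Z$. Put
$$\Delta=\sup_{|z|\leq1}\Big(\frac1n\sum_i|\langle\Psi(g_i),z\rangle|-\E|\langle\Psi(X),z\rangle|\Big),$$
and define $\Delta'$ in the same way from the $h_j$. These variables are independent, and have mean at most $2\sqrt{D/n}$ by Proposition \ref{empirical}. Comparing support functions, we see that every vector $\frac1n\sum_i\pm\Psi(g_i)$ is within distance $\Delta$ of $\mathcal Z$. Hence
$$\omega(A)\leq\beta+\|T\|(\Delta+\Delta'+\Delta\Delta').$$
Since $\langle A,\gamma\rangle\leq\omega(A)\|\gamma\|_\pi$ and $\|\gamma\|_\pi\leq2$, it follows that
$$\E\langle A,\gamma\rangle\leq\beta F(m)+C\sqrt{m^k/n}.$$

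On the other hand, $\E\langle A,\gamma\rangle=\sum_{s=1}^m\langle Tz_s,z_s\rangle$, where $z_s=\E(\Psi(X)X_s/|X|)$. The vector $e_s=\E(\Psi(X)X_s)$ is a unit vector fixed by $T$. By Bessel's inequality,
$$\sum_{s=1}^m\Big|z_s-\frac{e_s}{\sqrt m}\Big|^2\leq\E\Big(1-\frac{|X|}{\sqrt m}\Big)^2\leq\E\Big(1-\frac{|X|^2}m\Big)^2=\frac2m.$$
So $\E\langle A,\gamma\rangle\geq1-C/\sqrt m$, and the proposition follows.
\end{proof}

For the upper bound we build a local model by mixing gaussian rounding schemes, as in \cite{NR}. Let $\mathcal B_k$ be the closed convex hull of the points $(b_1(f,g),b_3(f,g),\dots,b_k(f,g))$, with $d,f,g$ as in \eqref{beta}. It contains $0$, and it is compact because $\sum_l|b_l(f,g)|\leq1$. The minimax theorem gives
\begin{equation}\label{minimax}
\beta_k=\max\{\beta:(\beta,0,\dots,0)\in\mathcal B_k\}.
\end{equation}
We write $M^{\circ l}$ for the entrywise $l$-th power of $M$.

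\begin{prop}\label{upper}
There are real numbers $(a_l)_{l\geq k+2}$ with $\sum_l|a_l|\leq1$ such that
\begin{equation}\label{model}
\beta_kM+\sum_{l\geq k+2}a_lM^{\circ l}
\end{equation}
is local for every quantum correlation $M$ with entries in $(-1,1)$. Consequently,
$$\beta_kF(m)\leq1+C_k\sqrt{\frac n{m^{k+2}}}.$$
\end{prop}
\begin{proof}
Replacing $f,g$ by their odd parts keeps the $b_l$ of odd index and makes the others vanish. So we use only odd functions. Write $M_{i,j}=\langle x_i,y_j\rangle$ with unit vectors of a finite dimensional space, and let $\Gamma$ be a standard gaussian matrix from this space to $\R^d$. Mehler's formula says that
$$\E f(\Gamma x_i)g(\Gamma y_j)=\sum_lb_l(f,g)M_{i,j}^l.$$
The left side defines a local matrix, since $|f|,|g|\leq1$.

By \eqref{minimax}, we can choose convex combinations of the sequences $(b_l(f,g))_l$ whose terms of index $1,3,\dots,k$ tend to $\beta_k,0,\dots,0$. Along a subsequence, the term of each index $l\geq k+2$ tends to a limit $a_l$, and $\sum_l|a_l|\leq1$. As $|M_{i,j}|<1$, the corresponding local matrices converge to \eqref{model}, which is therefore local.

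This applies to $M=\gamma$ almost surely. The entries of the sum in \eqref{model} are then bounded by $|\gamma_{i,j}|^{k+2}$, so Proposition \ref{norms}(i) gives
$$\beta_k\|\gamma\|_\pi\leq1+\sqrt2\max_iS_i^{1/2},\qquad S_i=\sum_j\gamma_{i,j}^{2k+4}.$$
Each $S_i$ is a sum of $n$ independent copies of $\xi^{2k+4}$. By \eqref{moments},
$$\E\max_iS_i\leq\E S_1+\sqrt{n\operatorname{Var}S_1}\leq C_k\,n/m^{k+2}.$$
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stairs}]
The sequence $\beta_k$ is nonincreasing by definition. Since $F(m)\leq K_G$, Proposition \ref{lower} with $n=m^{k+1}$ and $m\to\infty$ gives $\beta_k\geq1/K_G$. Conversely, let $M$ be quantum and $0<\rho<1$. Then $\rho M$ is quantum, and so is every $M^{\circ l}$, as one sees by taking tensor powers of the vectors. Applying \eqref{model} to $\rho M$, we get
$$\beta_k\rho\|M\|_\pi\leq1+K_G\rho^{k+2}.$$
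Take the supremum over $M$, then let $k\to\infty$ and $\rho\to1$. This proves $\beta_k\to1/K_G$.

Let $X$ be a standard gaussian vector in $\R^d$. For $|f|\leq1$,
$$\|\Pi_1f\|_{L^2}=\max_{|z|=1}\E f(X)\langle z,X\rangle\leq\sqrt{2/\pi},$$
with equality for $f_z=\operatorname{sign}\langle z,\cdot\rangle$. So $\beta_1=2/\pi$. Suppose now that $b_1(f,g)\to2/\pi$ along a sequence of pairs, and let $z$ be the maximizer above for $f$. Then both $\E f(X)\langle z,X\rangle$ and $\E g(X)\langle z,X\rangle$ tend to $\sqrt{2/\pi}$. Equivalently,
$$\E\,|\langle z,X\rangle|\big(|f-f_z|+|g-f_z|\big)(X)\to0.$$
This forces $f-f_z$ and $g-f_z$ to tend to zero in $L^2$ norm, whence $b_3(f,g)\to\|\Pi_3f_z\|_{L^2}^2=1/(3\pi)$. Every point of $\mathcal B_3$ is a finite convex combination of limits of points $(b_1(f,g),b_3(f,g))$. So $(2/\pi,1/(3\pi))$ is its only point with first coordinate $2/\pi$, and \eqref{minimax} gives $\beta_3<\beta_1$.

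Finally, Theorem \ref{groth} shows that $\|\gamma\|_\pi$ is a $4$-Lipschitz function of $(U,V)$. By Theorem \ref{levy}, $\|\gamma\|_\pi-F(m)\to0$ in probability as $m\to\infty$, uniformly in $n$. Part a) now follows from Propositions \ref{lower} and \ref{upper}. For part b), choose $\beta\in(\beta_k,\nu)$. If $C$ is large and $n\geq Cm^k$, Proposition \ref{lower} gives $\liminf F(m)>1/\nu$. If $c$ is small and $n\leq cm^k$, Proposition \ref{upper}, with $k-2$ in place of $k$, gives $\limsup F(m)<1/\nu$.
\end{proof}

\end{document}
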